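# A Light Cone for Wireless Networks: Optimal Delay-Outage Scaling of Caching, Computing, and Communications under Arbitrary Relaying

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Molisch analyzed the delay-outage tradeoff of a noise-limited Poisson network in which a user is served by one base station (BS) that caches the required dataset. With $M$ datasets, cache size $S$, pathloss exponent $\alpha$, and Zipf parameter below 1, their delay grows as $(M/S)^{\alpha/2}$. This paper finds the optimal scaling when the BSs may code their caches and relay for one another over the air in any causal way. We consider one request with fixed input and output sizes, incompressible datasets, a peak power limit, and known static fading with independent uniform phases. For $\alpha>2$ and outage probability $\epsilon\le 1/64$, the minimum number of channel uses scales as $(M/S)^{\beta/2}$, where $\beta=\min\{1,\max\{0,\alpha-4\}\}$. The bounds match up to factors polylogarithmic in $M/\epsilon$, or subpolynomial when $\alpha=4$. We also obtain the law for Zipf parameters above 1. The converse follows from a general speed limit in this channel model: for $\alpha>4$, no relaying strategy carries a bit over distance $r$ in fewer than $r^{\beta}$ channel uses, up to logarithmic factors.

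## I. Introduction

Services such as augmented reality and edge inference send a short input to the network and expect a short answer before a deadline. The answer depends on a large dataset, for example a trained model, and each BS can store only a few such datasets. A basic question for networks with caching, computing, and communications (3C) is therefore how much delay is forced by limited storage.

Lee and Molisch [1] answered this question for one architecture, in which the user must reach a BS holding the dataset in a single hop. When the library is large, that BS is far away and the link is weak. Meanwhile, many other BSs hear the user, hear each other, and stay idle. The fundamental limit of the network depends on what these BSs could do, and hence on how fast information can cross a wireless network.

### A. Literature Review

The analysis in [1] builds on randomized geographic caching [2]. Correlated placement [3] improves the hit probability but retains single-hop service. Scaling laws for multi-hop networks, with and without caches, appear in [4]–[6]. These works assume that packets are routed hop by hop, so their converses do not cover physical-layer cooperation.

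For throughput, the limit under arbitrary cooperation was found by Özgür, Lévêque, and Tse [7]. In extended networks with random phases, multi-hop attains the optimal exponent when $\alpha\ge3$. The delay of their scheme was studied in [8]. Janson and Schindelhauer [9] obtained very fast unicast on a grid by transmit beamforming under free-space propagation. Information velocity has been studied for packet forwarding in Poisson networks [10] and for cascades of Gaussian links [11]. We know of no earlier matching bounds on delay versus distance for planar networks in which every node hears every other node and relays are unrestricted.

The exponent $\beta$ has appeared in two other subjects. Chatterjee and Dey [12] found it in long-range first-passage percolation. Tran *et al.* [13], [14] found it in quantum systems with power-law interactions, where such speed limits are called light cones. Those results do not apply to a Gaussian network, where amplitudes decay only as $r^{-\alpha/2}$, signals superpose, and relays can pool observations too weak to decode.

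We borrow several ideas. The recursive form of our scheme and its choice of scales are adapted from [13], and cooperation between clusters follows [7]. The converse uses the information percolation method of Evans and Schulman [15] and Polyanskiy and Wu [16]. Related methods give computation-time bounds for networks of independent links [17]. We also use the multipole partition of [18] and a counting argument of the kind used for greedy lattice animals [19].

### B. Contributions

Define
$$
\beta=\begin{cases}0,&2<\alpha\le4,\\ \alpha-4,&4<\alpha<5,\\ 1,&\alpha\ge5.\end{cases}\tag{1}
$$
We work with a single request, a peak power limit, and known static fading with independent uniform phases. The following results hold up to polylogarithmic factors, or subpolynomial factors when $\alpha=4$.

First, for $\alpha>4$, information needs $r^\beta$ channel uses to travel a distance $r$, whatever the relays do. The usual cut-set bound cannot show this, because every cut is crossed by strong short links. We instead split each receiver's noise among distance scales. This turns the shared medium into independent noisy links between clusters, to which percolation arguments apply.

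Second, we attain this speed with half-duplex radios and no transmit beamforming.

Third, we deduce the optimal delay-outage scaling for Zipf requests with parameter $\gamma\ne1$, fixed message sizes, and outage at most $1/64$. The lower bound assumes incompressible datasets and allows arbitrary coded placement. The upper bound uses uncoded placement and runs the task once, at one BS.

### C. Paper Organization

Sec. II gives the model. Sec. III determines the speed of information, and Sec. IV derives the delay-outage laws. Sec. V concludes. The proofs are in the appendices, with auxiliary lemmas collected in Appendix E.

## II. Edge Network Model

The BSs form a Poisson point process of density $\lambda$ in the plane. The user is node $0$, located at the origin. Time is divided into slots of one channel use. In slot $t$, node $j$ at position $x_j$ receives
$$
Y_j(t)=\sum_{i\ne j}h_{ij}X_i(t)+Z_j(t),\qquad h_{ij}=g_{ij}\|x_i-x_j\|^{-\alpha/2}.\tag{2}
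$$
Here $\alpha>2$, the noises are independent $\mathcal{CN}(0,1)$, and $|X_i(t)|^2\le P$ in every slot. The coefficients $g_{ij}=g_{ji}$ are constant in time and i.i.d. over unordered pairs. Each has a unit-power Nakagami-$m_{\rm D}$ amplitude and an independent uniform phase. We call the positions and fading coefficients the *environment*, and all nodes may know it. As in [1], other users cause no interference. Interference among the nodes serving the request is included in (2).

There are $M$ tasks, with request probabilities $P_r(1)\ge\dots\ge P_r(M)$. A request $(f,u)$ consists of a task $f\sim P_r$ and an independent uniform input $u$ of $F^{\rm U}\ge0$ bits. Its answer $W_{f,u}$ has $F^{\rm D}\ge1$ bits. Dataset $f$ is the table $(W_{f,u})_u$. The datasets are incompressible: all entries are independent and uniform, and they are independent of the request and the environment. A cache has the size of $S$ datasets, that is, $S2^{F^{\rm U}}F^{\rm D}$ bits, where $1\le S\le M$ is an integer.

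A *scheme with delay $D$* specifies the following, each of which may depend on the environment and on independent shared randomness.

1. A finite set of active BSs, of any size. The other BSs are silent.
2. The content of each cache, as an arbitrary function of the library.
3. Each symbol $X_j(t)$, as a function of $Y_j(1),\dots,Y_j(t-1)$ and of the cache of BS $j$. The user has the request in place of a cache.
4. The user's estimate of $W_{f,u}$, as a function of the request and of $Y_0^D=(Y_0(1),\dots,Y_0(D))$.

The outage probability $P_o$ is the probability that the estimate is wrong, averaged over all randomness. Let $D^*(\epsilon)$ be the least delay of a scheme with $P_o\le\epsilon$. This delay counts channel uses only. Computing time is discussed in Sec. IV-B.

The symbols $c,C$ denote positive constants that may change from line to line. They depend only on $\alpha,\lambda,P,m_{\rm D},F^{\rm U},F^{\rm D}$, and on $\gamma$ when it appears. The same holds for a sufficiently large constant $\Lambda_0$. For $\Lambda\ge4$, we write
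$$
\Xi(\Lambda)=\begin{cases}\Lambda^{C},&\alpha\ne4,\\ \exp\big(C\sqrt{\Lambda}\,\ln\Lambda\big),&\alpha=4.\end{cases}
$$

## III. Speed of Information under Arbitrary Relaying

The results of this section concern only the channel (2). We begin with the speed limit.

**Theorem 1:** Let $\alpha>4$ and $r\ge2$. There is a set $\mathcal G_r$ of environments, of probability at least $1-C/r^2$, on which the square $[-r,r]^2$ contains at most $8\lambda r^2$ BSs and the following holds. Let $\Theta$ be a finite-valued random variable independent of the noise. Let finitely many nodes transmit under the peak power limit. Each uses an arbitrary function of its past received signals and, if it lies outside the square, of $\Theta$. Then, for every function $U$ of $\Theta$ and every $D$,
$$
I(U;Y_0^D)\le C\,\frac{D\,(\ln r)^{10}}{r^{\beta}}\,H(U).\tag{3}
$$

*Proof:* See Appendix A. ∎

The next theorem shows that a whole region can share a bit at this speed.

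**Theorem 2:** Let $\alpha>2$, $N\ge1$, and $\Lambda\ge\max\{\Lambda_0,\ln N\}$. The plane can be tiled by squares, each consisting of at least $N$ square cells of side $\Lambda^2$, so that the following holds in the user's square outside a set of environments of probability $e^{-3\Lambda}$.

Every cell has a *representative* BS, chosen from the BS positions alone. If the user and each representative hold one bit, all of them can learn the logical OR of these bits in
$$
\Xi(\Lambda)\,N^{\beta/2}
$$
slots, with error probability at most $e^{-3\Lambda}$. The protocol is half-duplex, and its transmitters do not use channel phases.

*Proof:* See Appendix B. ∎

**Corollary 2.1:** Let $\alpha>4$ and let $r$ be large. Suppose a fair bit is known to the BSs outside $[-r,r]^2$ and to no other node. The least number of slots in which the user can learn it with error probability at most $1/64$ lies between $c\,r^\beta(\ln r)^{-10}$ and $r^\beta(\ln r)^{C}$.

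*Proof:* Fix the shared randomness. If the factor multiplying $H(U)$ in (3) is at most $1/2$, Lemma 4 gives error above $1/16$ on $\mathcal G_r$, which has probability at least $1/2$. For the upper bound, use Theorem 2 with $N=\lceil16r^2\rceil$ and $\Lambda=\ln N$. The user's square then contains a cell outside $[-r,r]^2$. The representative of that cell inputs the bit, and all other nodes input zero. ∎

## IV. Delay-Outage Analysis

### A. Main Results

Let $m(\epsilon)$ be the least $m$ with $\sum_{f>m}P_r(f)\le\epsilon$, and let
$$
N(\epsilon)=\lceil m(\epsilon)/S\rceil .
$$
Thus $N(\epsilon)$ caches suffice to hold the datasets for all but a fraction $\epsilon$ of the requests.

**Theorem 3:** Let $\alpha>2$, $0<\epsilon\le1/64$, and $\Lambda=\ln(M/\epsilon)$. In the model of Sec. II, for every $M$, $S$, and popularity distribution,
$$
c\,\Lambda^{-10}\,N(32\epsilon)^{\beta/2}\;\le\; D^*(\epsilon)\;\le\;\Xi(\Lambda)\,N(\epsilon/2)^{\beta/2}.\tag{4}
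$$
The upper bound is achieved with half-duplex radios and an uncoded placement that depends only on the popularities and BS positions.

*Proof:* See Appendix C. ∎

For Zipf requests, $P_r(f)\propto f^{-\gamma}$, the two bounds agree. We write $D^*=\tilde\Theta(x)$ to mean $c\Lambda^{-10}x\le D^*\le\Xi(\Lambda)x$.

**Theorem 4:** Under the assumptions of Theorem 3, consider $0\le\gamma<1$. Then
$$
D^*(\epsilon)=\tilde\Theta\big((M/S)^{\beta/2}\big).\tag{5}
$$

*Proof:* See Appendix D. ∎

**Theorem 5:** Under the assumptions of Theorem 3, consider $\gamma>1$. Then
$$
D^*(\epsilon)=\tilde\Theta\left(\left\lceil\frac{\min\{M,\ \epsilon^{-1/(\gamma-1)}\}}{S}\right\rceil^{\beta/2}\right).\tag{6}
$$

*Proof:* See Appendix D. ∎

### B. Interpretations and Insights

Consider $\gamma<1$ and a fixed small outage probability. In [1], the effective SNR is proportional to $(S/M)^{\alpha/2}$, so the transmission delay grows as $(M/S)^{\alpha/2}$. Relaying between nearby BSs takes about $(M/S)^{1/2}$ hops. The table compares these with Theorem 4, omitting logarithmic factors from the power laws.

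| Pathloss | Single hop [1] | Multi-hop | Optimum |
|---|---|---|---|
| $2<\alpha<4$ | $(M/S)^{\alpha/2}$ | $(M/S)^{1/2}$ | at most polylogarithmic in $M$ |
| $\alpha=4$ | $(M/S)^{2}$ | $(M/S)^{1/2}$ | at most $M^{o(1)}$ |
| $4<\alpha<5$ | $(M/S)^{\alpha/2}$ | $(M/S)^{1/2}$ | $(M/S)^{(\alpha-4)/2}$ |
| $\alpha\ge5$ | $(M/S)^{\alpha/2}$ | $(M/S)^{1/2}$ | $(M/S)^{1/2}$ |

The thresholds have a simple explanation. Two clusters of diameter $\ell$ at distance about $\ell$ are joined by about $\ell^4$ links, each of power gain about $\ell^{-\alpha}$. If the receiving cluster can combine its observations, a bit crosses in about $\max\{1,\ell^{\alpha-4}\}$ slots. This is faster than $\ell$ short hops precisely when $\alpha<5$. Theorem 2 shows that combining is not a bottleneck, and Theorem 1 shows that no other strategy is substantially faster.

For $\alpha<4$, a single dataset per cache already permits polylogarithmic delay. For $\alpha>4$, storage and delay must be traded polynomially, even with coded caches, full duplex, and beamforming. For $3\le\alpha<5$, multi-hop has the optimal throughput exponent [7] but not the optimal delay exponent.

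*Remark 1:* In our scheme, one BS receives the request, runs the task on its uncoded dataset, and returns the answer. The scheme therefore works for any task function. If running the task takes $D_{\rm c}$ slots, the upper bounds increase by $D_{\rm c}$ and the lower bounds remain valid.

*Remark 2:* These are scaling laws, and the powers of the logarithms have not been optimized. The scheme needs symbol synchronization and receiver knowledge of the gains of weak links. As in [1], propagation time and signal-processing time are neglected. Concurrent requests and growing message sizes are not covered.

## V. Conclusions

We determined the delay-outage scaling of a noise-limited Poisson 3C network over all placements and causal relaying strategies, for a single fixed-size request in the model of Sec. II. The delay is the time information needs to cross a region whose caches can hold the relevant part of the library. This time changes form at $\alpha=4$ and $\alpha=5$. The exact logarithmic factors, and the corresponding law without channel knowledge, remain open.

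## Appendix A: Proof of Theorem 1

**Step 1: Partition by distance.** A dyadic square of side $\ell=2^k$, $k\ge0$, is a set $Q=\ell(z+[0,1)^2)$ with label $z\in\mathbb Z^2$. Let $Q^+$ be the union of $Q$ and its eight neighbors. Let $\hat Q$ be the dyadic square of side $2\ell$ containing $Q$, and define the shell $\Sigma(Q)=\hat Q^+\setminus Q^+$. Then
$$
\ell\le\|x-y\|_\infty\le4\ell\qquad\text{for }x\in Q,\ y\in\Sigma(Q).\tag{7}
$$
Let $Q_k(x)$ be the dyadic square of side $2^k$ containing $x$. The set $Q_0(x)^+$ and the shells $\Sigma(Q_k(x))$, $k\ge0$, partition the plane.

**Step 2: Good environments.** Let $Q$ have side $\ell$ and meet $[-r,r]^2$, and put $a=\ln(r\ell)$. Let $\mathbf H_Q$ be the matrix of gains from the nodes in $\Sigma(Q)$ to the nodes in $Q$. With suitable constants, each statement below fails with probability at most $(r\ell)^{-4}$, given the preceding ones.

1. The set $\hat Q^+$ contains at most $Ca\ell^2$ nodes. This is the Poisson tail bound.
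2. All pairs of these nodes have $|g_{ij}|^2\le Ca$. This follows from $\mathbb P[|g|^2>x]\le Ce^{-cx}$ and a union bound.
3. The operator norm satisfies $\|\mathbf H_Q\|^2\le Ca^3\ell^{2-\alpha}$. Indeed, by (7) and the first two statements, every row and column has squared norm at most $Ca^2\ell^{2-\alpha}$, and Lemma 1 applies.

Let $\mathcal G_r$ be the event that these statements hold for all such $Q$ and that $[-r,r]^2$ contains at most $8\lambda r^2$ BSs. At most $9r^2$ squares of each side length are involved. A union bound, with Chebyshev's inequality for the last condition, gives $\mathbb P[\mathcal G_r]\ge1-C/r^2$. Fix an environment in $\mathcal G_r$.

**Step 3: Splitting the noise.** Call a node *near* if it lies in $[-r,r]^2$, and *far* otherwise. Discard the inactive BSs. Put $\sigma_k^2=1/((k+1)(k+2))$, so that $\sum_{k\ge0}\sigma_k^2=1$.

For each slot $t$ and each square $Q$ of side $2^k$ containing a near node, define a *gate* with output
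$$
V_{Q,t}=\mathbf H_Q\,X_{\Sigma(Q)}(t)+\sigma_kZ_{Q,t}.
$$
Here we keep only the rows of near nodes, and the $Z_{Q,t}$ are independent standard complex Gaussian vectors. We retain only the finitely many gates whose shells contain an active node.

By Step 1, the output $Y_j(t)$ of a near node can be generated by adding three terms:

- the noiseless signals from the other nodes in $Q_0(x_j)^+$;
- the $j$th entries of the retained gates $V_{Q_k(x_j),t}$;
- independent Gaussian noise that brings the total noise variance to 1.

This construction has the same joint law as (2).

After division by $\sigma_k$, the signal entering a gate has squared norm at most
$$
\frac{\|\mathbf H_Q\|^2\cdot P\cdot Ca\ell^2}{\sigma_k^2}\le Ca^6\ell^{4-\alpha},
$$
because $k+2\le Ca$. By Lemma 2, the gate contracts relative entropy by the factor
$$
\eta_\ell=\min\{1,\ C\ln^6(r\ell)\,\ell^{4-\alpha}\}.\tag{8}
$$

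**Step 4: Reduction to percolation.** Let $R_{j,t}$ denote everything node $j$ knows after slot $t$. Thus $R_{j,0}=\Theta$ for a far node, and $R_{j,0}$ is constant for a near node. These records and the gates form a finite Bayesian network with root $\Theta$. For $t\ge1$, the parents are as follows.

- The gate $V_{Q,t}$ has as parents the time-$(t-1)$ records of the nodes in $\Sigma(Q)$.
- A near record $R_{j,t}$ has as parents the time-$(t-1)$ records of the nodes in $Q_0(x_j)^+$, together with the gates $V_{Q_k(x_j),t}$.
- A far record $R_{j,t}$ has as parents all time-$(t-1)$ records.

Declare each gate of side $\ell$ *open* independently with probability $\eta_\ell$, and declare all records open. By Lemma 3,
$$
I(U;Y_0^D)\le p\,H(U),
$$
where $p$ is the probability of an open directed path from $\Theta$ to $R_{0,D}$.

**Step 5: Counting paths.** We may assume $D\le r/4$, since otherwise (3) is trivial for large $C$.

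Follow an open path backward from the user until it first reaches a far record. Each step goes back one slot. A step that uses no gate moves a distance at most 2 in the sup norm, and we charge it 2. A step through a gate of side $\ell$ moves at most $4\ell$, and we charge it $4\ell$. The total charge exceeds $r$. Cut the path after the first step at which the accumulated charge exceeds $r$.

Steps without gates contribute at most $2D\le r/2$. Hence the gates on the shortened path contribute at least $r/2$.

For each $\ell>r$, only four squares of side $\ell$ meet $[-r,r]^2$. The probability that any gate of side greater than $r$ is open is therefore at most
$$
4D\sum_{\ell=2^k>r}\eta_\ell\le CD\,r^{4-\alpha}\ln^6r\le CD\,r^{-\beta}\ln^6r.\tag{9}
$$

Otherwise, the path uses only the $K=\lfloor\log_2r\rfloor+1$ side lengths $\ell\le r$. Some such $\ell$ then occurs at least $n=\lceil r/(8K\ell)\rceil$ times. Let $z_1,\dots,z_n$ be the labels of the first $n$ gates of this side, and let $z_0=0$. The receiving nodes of these gates are visited in order, within a total distance $r$ along the path. Therefore
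$$
\sum_{s=1}^n\|z_s-z_{s-1}\|_\infty\le r/\ell+n\le9Kn .
$$
The number of label sequences with this property is at most
$$
e^{9n}\Big(\sum_{z\in\mathbb Z^2}e^{-\|z\|_\infty/K}\Big)^n\le(9e^9K^2)^n,
$$
because the inner sum equals $1+8\sum_{j\ge1}je^{-j/K}\le1+8K^2$.

The $n$ gates occupy strictly decreasing slots. These can be chosen in at most $\binom Dn\le(8eKD\ell/r)^n$ ways. For each choice the gates are distinct, so all are open with probability at most $\eta_\ell^n$.

By (8) and (1), $\ell\eta_\ell\le Cr^{1-\beta}\ln^6r$ for $1\le\ell\le r$. The probability that side length $\ell$ admits such a sequence is thus at most
$$
\big(CK^3D\,\ell\eta_\ell/r\big)^n\le q^n,\qquad q=CD\,r^{-\beta}\ln^9r .
$$
Since $n\ge1$ and a probability is at most 1, it is also at most $q$. Summing over the $K$ side lengths and adding (9) gives $p\le CDr^{-\beta}\ln^{10}r$. ∎

## Appendix B: Proof of Theorem 2

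**Step 1: The hierarchy.** Divide the plane into cells of side $b=\Lambda^2$. Group them into nested squares, where a level-$k$ square has $L_k\times L_k$ cells and $L_k=\mu_kL_{k-1}$. Put $n_k=L_k^2$.

For $\alpha<4$, let $\theta=(4-\alpha)/10$ and choose
$$
L_0=2\lceil\Lambda^2\rceil,\qquad\mu_k=\max\{2,\lfloor L_{k-1}^{\theta}\rfloor\}.
$$
For $\alpha\ge4$, choose $\mu_k=\mu$ for all $k$ and $L_0=2\max\{\mu,\lceil\Lambda^2\rceil\}$, where
$$
\mu=\begin{cases}\lceil e^{\sqrt\Lambda}\rceil,&\alpha=4,\\ \lceil(50\Lambda)^{1/(\alpha-4)}\rceil,&4<\alpha<5,\\ 2,&\alpha\ge5.\end{cases}
$$
In all cases $2\le\mu_k\le L_{k-1}$.

Let $J$ be the first level with $n_J\ge N$. Then $L_J\le\max\{L_0,N\}\le e^\Lambda$. The level-$J$ squares form the tiling in the theorem. We work in the one containing the user, and all BSs outside it are silent.

**Step 2: Good environments.** Call a link *strong* if $|g_{ij}|\ge g_0$, the median fading amplitude. We impose four conditions.

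(G1) The central square of side $b/2$ in every cell contains a BS. The one closest to the center is the representative. Representatives in odd columns of cells are *talkers*, and the others are *listeners*.

(G2) The matrix $\mathbf H$ of gains among representatives, with zero diagonal, satisfies $\|\mathbf H\|\le\Lambda^4$.

(G3) For each $k<J$ and any two level-$k$ squares $A,B$, possibly equal, at least a quarter of the $n_k^2/4$ links from talkers of $A$ to listeners of $B$ are strong.

(G4) Any two representatives in the same or side-adjacent level-0 squares both have strong links to some third representative in the square of the first. The user has a strong link to a representative in its own level-0 square.

Each cell violates (G1) with probability $e^{-\lambda\Lambda^4/4}$. For (G2), each pair has $|g_{ij}|>\Lambda^2$ with probability at most $Ce^{-c\Lambda^4}$. If no pair does, every row of $\mathbf H$ has squared norm at most $C\Lambda^4$, because representatives are at least distance 1 apart and $\alpha>2$. Lemma 1 then bounds the failure probability by $2n_Je^{-c\Lambda^4}$. Each instance of (G3) fails with probability at most $e^{-n_k^2/32}$, by Hoeffding's inequality. Each instance of (G4) fails with probability at most $(3/4)^{n_0-2}$.

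There are at most $e^{C\Lambda}$ instances, so the total failure probability is below $e^{-3\Lambda}$ for $\Lambda\ge\Lambda_0$. Fix an environment satisfying (G1)–(G4).

All transmissions among representatives use the rounds of Lemma 5. We first describe the protocol assuming that every estimate from that lemma has the stated accuracy. Errors are counted in Step 6.

**Step 3: Local exchange.** In at most $L_0^C$ slots, every representative can deliver one bit to every representative in the same or an adjacent level-0 square.

To do so, color the level-0 squares by their coordinates modulo 3 and treat the nine colors in turn. Squares of one color work in parallel and involve disjoint sets of nodes. Each goes through its at most $5n_0^2$ sender-recipient pairs one at a time, relaying through the third node in (G4). Every link used has
$$
|h_{ij}|^2\ge g_0^2(3bL_0)^{-\alpha}\ge L_0^{-C}.
$$
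Apply Lemma 5 with singleton sets and $\delta=1/4$. Since $\Lambda\le L_0$, each hop takes at most $L_0^C$ slots, which proves the claim.

For $\alpha\ge5$, repeat the local exchange $2L_J/L_0$ times. After each exchange, every representative replaces its bit by the OR of that bit and the bits it received. Since $L_J\le L_0\sqrt N$, this computes the OR over all representatives in $\Lambda^C\sqrt N$ slots. Steps 4 and 5 treat $\alpha<5$.

**Step 4: Recursive summation.** In a *level-$k$ summation*, each representative starts with an integer in $[0,n_k)$ and ends with the exact sum over its level-$k$ square. All level-$k$ squares work simultaneously. Let $T_k$ be the duration. Integers below $n_k^d$ can be summed in $dT_k$ slots, by treating their base-$n_k$ digits separately. Sending the inputs bit by bit with Step 3 gives $T_0\le L_0^C$.

For $k\ge1$, write $\mu=\mu_k$ and $n=n_{k-1}$. Then $\mu^2\le n$ and $n_k\le n^2$. Each level-$k$ square consists of $\mu^2$ subsquares.

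First run two level-$(k-1)$ summations. Every representative in a subsquare $A$ then knows the subtotal of $A$. This subtotal is less than $n_k^2$, so it has at most
$$
d_k=\lceil4\ln L_k/\ln\mu\rceil
$$
digits in base $\mu$. Fix a digit position, and let $q_A$ be the digit of $A$ in that position. It suffices to give every representative the integer
$$
\rho=\sum_Aq_A\in[0,\mu^3),
$$
where $A$ ranges over the subsquares of its level-$k$ square. This takes two stages.

*(a) Long-range transmission.* All talkers transmit in one round, those of $A$ using the value $q_A/\mu$. For subsquares $A,B$ of the same level-$k$ square, (G3) shows that the total power gain from the talkers of $A$ to the listeners of $B$ is at least
$$
\frac{n^2}{16}\,g_0^2\,(\sqrt2\,bL_k)^{-\alpha}=c\,b^{-\alpha}\mu^{-4}L_k^{4-\alpha}.
$$
Apply Lemma 5 to every such pair with $\delta=1/(8\mu^3)$. A sufficient round length $\tau_k$ satisfies
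$$
\tau_k\le1+\Lambda^C\mu^{10}L_k^{\alpha-4}.\tag{10}
$$
Let $e_j^A$ be the statistic (13) of listener $j$ for subsquare $A$, and let $y_j=\mu\sum_Ae_j^A$. Summing over the listeners of any subsquare $B$ gives
$$
\Big|\sum_{j}y_j-\rho\Big|\le\mu\cdot\mu^2\delta=\tfrac18.\tag{11}
$$

*(b) Combining.* Each listener forms $z_j=\lfloor4ny_j\rfloor\bmod4n\mu^3$, and each talker sets $z_j=0$. As $4n\mu^3\le n^3$, three level-$(k-1)$ summations give $\sum_{j\in B}z_j$ to all representatives in $B$.

There are $n/2$ listeners in $B$. By (11), this sum is congruent modulo $4n\mu^3$ to an integer within $n/2+n/2=n$ of $4n\rho$. Dividing by $4n$, rounding to the nearest integer, and reducing modulo $\mu^3$ therefore gives exactly $\rho$.

Doing this for all digit positions yields
$$
T_k\le(2+3d_k)T_{k-1}+d_k\tau_k\le5d_kT_{k-1}+d_k\tau_k.\tag{12}
$$

**Step 5: Solving the recursion.** Suppose first that $\alpha<4$. Then $L_{k-1}^{\theta/2}\le\mu_k\le2L_k^\theta$. The upper bound and (10) give $\tau_k\le\Lambda^C$. The lower bound gives $d_k\le C$ and $\ln L_k\ge(1+\theta/2)\ln L_{k-1}$, so $J\le C\ln\Lambda$. Hence (12) gives $T_J\le C^J\Lambda^C$, which is at most a constant power of $\Lambda$.

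For $4\le\alpha<5$ and $1\le k\le J$, we have $L_k\le\mu\sqrt N$. Thus $d_k\le5+2\Lambda/\ln\mu\le5\Lambda$.

If $4<\alpha<5$, then $5d_k\le\mu^{\alpha-4}/2$. Dividing (12) by $L_k^{\alpha-4}$ and using (10) gives
$$
\frac{T_k}{L_k^{\alpha-4}}\le\frac12\,\frac{T_{k-1}}{L_{k-1}^{\alpha-4}}+\Lambda^C.
$$
Since $T_0\le\Lambda^C$ and $L_J\le L_0\sqrt N$, it follows that $T_J\le\Lambda^CN^{(\alpha-4)/2}$.

If $\alpha=4$, then $J\le\sqrt\Lambda$, and both $T_0$ and $\tau_k$ are at most $e^{C\sqrt\Lambda}$. Hence
$$
T_J\le(J+1)(25\Lambda)^Je^{C\sqrt\Lambda}\le\Xi(\Lambda).
$$

In each case, one level-$J$ summation of the input bits determines their OR in the claimed time.

**Step 6: The user's link and the error probability.** At the start, the user sends its bit over the strong link in (G4), and the receiving representative takes the OR with its own bit. At the end, that representative returns the result. All other nodes are silent during these two transmissions. Antipodal signaling repeated $\tau$ times has error probability at most $e^{-\tau P|h|^2}$, which is below $e^{-\Lambda^2}$ for some $\tau\le L_0^C$.

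The protocol uses at most $e^{C\Lambda}$ estimates from Lemma 5. Given that all earlier rounds succeeded, each fails with probability at most $e^{-\Lambda^2}$. Considering the first round with a failure, we bound the total error probability by $e^{C\Lambda-\Lambda^2}\le e^{-3\Lambda}$. No node transmits and listens in the same slot, and no transmitted symbol is adapted to a channel phase. ∎

## Appendix C: Proof of Theorem 3

**Upper bound.** Replacing $\Lambda$ by $\max\{\Lambda,\Lambda_0\}$ changes only the constant in $\Xi$. Apply Theorem 2 with $N=N(\epsilon/2)\le M$. In each square of the tiling, distribute the $m(\epsilon/2)$ most popular datasets among the representatives of $N$ fixed cells, with one copy of each dataset.

The request has $F^{\rm U}+\lceil\log_2M\rceil$ bits. The user announces each bit by one OR computation in which the other nodes input zero. The BS holding dataset $f$ evaluates $W_{f,u}$ and announces its $F^{\rm D}$ bits in the same way. This takes at most $C\Lambda$ OR computations, which gives the delay in (4). Since $e^{-\Lambda}\le\epsilon$,
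$$
P_o\le\epsilon/2+(1+C\Lambda)e^{-3\Lambda}\le\epsilon .
$$

**Lower bound.** A scheme with $D=0$ has $P_o\ge1/2$, so $D^*(\epsilon)\ge1$. This proves the bound for $\alpha\le4$.

Let $\alpha>4$, and put
$$
m=m(32\epsilon)\ge1,\qquad r=\sqrt{\frac{m}{64\lambda S}}.
$$
If $r$ is below a fixed constant, then $N(32\epsilon)\le C$, and $D^*\ge1$ again suffices. We may therefore assume $r\ge2$, $m\ge S$, and $\mathbb P[\mathcal G_r]\ge1/2$.

Consider a scheme whose delay $D$ makes the factor multiplying $H(U)$ in (3) at most $1/4$. We show that $P_o>\epsilon$.

Fix an environment in $\mathcal G_r$ and the shared randomness. Let $n$ be the number of BSs in $[-r,r]^2$, and let $\mathcal K$ be their joint cache content. Then $4nS\le32\lambda r^2S<m$. Since the table entries are independent,
$$
\sum_{f,u}I(W_{f,u};\mathcal K)\le H(\mathcal K)\le nS\,2^{F^{\rm U}}F^{\rm D},
$$
with information measured in bits.

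Call a request *covered* if $I(W_{f,u};\mathcal K)>F^{\rm D}/4$. At most $4nS\,2^{F^{\rm U}}$ requests are covered. Request $(f,u)$ has probability $P_r(f)2^{-F^{\rm U}}$, so the covered requests have total probability at most $\sum_{f\le4nS}P_r(f)$. By the minimality of $m$, the uncovered requests have total probability greater than $32\epsilon$.

Fix an uncovered request and condition on the value of $\mathcal K$. The initial knowledge of every near node, including the user, is now fixed. Apply Theorem 1 with $\Theta$ equal to the library under its conditional law and $U=W_{f,u}$. Averaging over $\mathcal K$ gives $I(W_{f,u};Y_0^D\mid\mathcal K)\le F^{\rm D}/4$. Therefore
$$
I(W_{f,u};Y_0^D)\le I(W_{f,u};\mathcal K)+I(W_{f,u};Y_0^D\mid\mathcal K)\le F^{\rm D}/2 .
$$
By Lemma 4, this request is answered incorrectly with probability greater than $1/16$. Consequently,
$$
P_o>\tfrac12\cdot32\epsilon\cdot\tfrac1{16}=\epsilon .
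$$
It follows that $D^*(\epsilon)\ge c\,r^\beta(\ln r)^{-10}$. Finally, $r^2\ge cN(32\epsilon)$ and $\ln r\le C\Lambda$, which gives (4). ∎

## Appendix D: Proofs of Theorems 4 and 5

Let $0<x\le1/2$ and $m=m(x)$, so that $1\le m\le M$.

For $\gamma<1$, we have $\sum_{f\le m}f^{-\gamma}\le m^{1-\gamma}/(1-\gamma)$ and $\sum_{f\le M}f^{-\gamma}\ge M^{1-\gamma}$. Hence
$$
\frac12\le\sum_{f\le m}P_r(f)\le\frac{(m/M)^{1-\gamma}}{1-\gamma},
$$
so $cM\le m\le M$. Taking $x=32\epsilon$ and $x=\epsilon/2$ in (4) proves (5).

For $\gamma>1$, the tail beyond any $k\ge1$ is at most $k^{1-\gamma}/(\gamma-1)$. Thus $m\le C\min\{M,x^{-1/(\gamma-1)}\}$. Conversely, either $m>M/2$, or
$$
x\ge\sum_{m<f\le2m}P_r(f)\ge c\,m^{1-\gamma}.
$$
In both cases $m\ge c\min\{M,x^{-1/(\gamma-1)}\}$. The same two values of $x$ in (4) prove (6). ∎

## Appendix E: Useful Lemmas

**Lemma 1:** Let $\mathbf H$ be a $d_1\times d_2$ matrix of gains, either between two disjoint sets of nodes, or within one set with zero diagonal. Condition on the positions and fading amplitudes. If every row and column has squared norm at most $v$, then
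$$
\mathbb P[\|\mathbf H\|\ge t]\le(d_1+d_2)e^{-t^2/(2v)}.
$$

*Proof:* Tropp [20, Theorem 1.5] proves this tail bound for $\sum_k\varepsilon_k\mathbf B_k$, where the $\varepsilon_k$ are independent uniform signs and the fixed matrices satisfy $\|\sum_k\mathbf B_k\mathbf B_k^*\|\le v$ and $\|\sum_k\mathbf B_k^*\mathbf B_k\|\le v$. Multiplying the gain of each unordered pair by an independent sign does not change the law of $\mathbf H$. Let $\mathbf B_k$ be the part of $\mathbf H$ belonging to pair $k$. The two sums are then diagonal, and their entries are the squared row and column norms. ∎

We say that a channel $\mathsf K$ *contracts relative entropy by $\eta$* if $\mathrm{KL}(\pi\mathsf K\|\pi'\mathsf K)\le\eta\,\mathrm{KL}(\pi\|\pi')$ for all input laws $\pi,\pi'$. Averaging over $U$ shows that $I(U;Y)\le\eta I(U;X)$ whenever $U\to X\to Y$ and $Y$ is the output of $\mathsf K$.

**Lemma 2:** If $\|\mathbf v(x)\|^2\le E$ for all $x$, the channel $x\mapsto\mathcal{CN}(\mathbf v(x),\mathbf I)$ contracts relative entropy by $\min\{1,20E\}$, in every dimension.

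*Proof:* By data processing, we may assume $E\le1/20$. Let $\phi_a$ be the density of $\mathcal{CN}(a,\mathbf I)$. Completing the square gives
$$
\int\frac{\phi_a\phi_{a'}}{\phi_{a''}}=\exp\big(2\,\mathrm{Re}\langle a-a'',a'-a''\rangle\big).
$$
For three means of squared norm at most $E$, it follows that
$$
\int\frac{(\phi_a-\phi_{a'})^2}{\phi_{a''}}\le2e^{8E}-2e^{-8E}\le40E .
$$
Write $\pi-\pi'=\Delta(\pi_+-\pi_-)$, where $\Delta$ is the total variation distance and $\pi_\pm$ are probability laws. Average the last inequality over means drawn independently according to $\pi_+$, $\pi_-$, and $\pi'$. The Cauchy–Schwarz inequality gives $\chi^2(\pi\mathsf K\|\pi'\mathsf K)\le40E\Delta^2$. In nats, $\mathrm{KL}\le\chi^2$, and Pinsker's inequality gives $\Delta^2\le\mathrm{KL}(\pi\|\pi')/2$. ∎

**Lemma 3** ([15], [16, Theorem 5])**:** Consider a finite Bayesian network with finite-valued root $\Theta$. Suppose the channel from the parents of each other vertex $w$ to its value $Y_w$ contracts relative entropy by $\eta_w$. Open these vertices independently with probabilities $\eta_w$. Let $p(V)$ be the probability of an open directed path from $\Theta$ to the vertex set $V$. Then $I(U;Y_V)\le p(V)H(U)$ for every function $U$ of $\Theta$.

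*Proof:* We recall the argument, which also covers our continuous variables. Order the vertices topologically, starting with the root, and use induction on the last vertex $w$ of $V$. The cases where $V$ is empty or consists of the root are immediate.

Let $V'=V\setminus\{w\}$, and let $A$ be the set of parents of $w$. Given $Y_{V'}$, we have the Markov chain $U\to Y_A\to Y_w$. Hence $I(U;Y_w\mid Y_{V'})\le\eta_wI(U;Y_A\mid Y_{V'})$, and the chain rule gives
$$
I(U;Y_V)\le(1-\eta_w)I(U;Y_{V'})+\eta_wI(U;Y_{V'\cup A}).
$$
Conditioning on whether $w$ is open gives $p(V)=(1-\eta_w)p(V')+\eta_wp(V'\cup A)$. The claim follows by induction. ∎

**Lemma 4:** Let $W$ be uniform on $\{0,1\}^F$, $F\ge1$. If $I(W;Y)\le F/2$ bits, every estimate of $W$ from $Y$ has error probability $p>1/16$.

*Proof:* Fano's inequality gives $h_2(p)+pF\ge F/2$, where $h_2$ is the binary entropy. Thus $h_2(p)+p\ge1/2$. For $p\le1/16$, the left side is less than $0.41$. ∎

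**Lemma 5:** Let $\Lambda\ge\Lambda_0$. Consider a finite set of nodes whose gain matrix satisfies $\|\mathbf H\|\le\Lambda^4$, with all other nodes silent. In a *round* of $\tau$ slots, each transmitting node $i$ sends $\sqrt P\,s_i\xi_i(t)$. The values $s_i\in[0,1]$ are fixed before the round, and the $\xi_i(t)$ are fresh independent uniform signs from the shared randomness.

Let $A$ be a set of transmitters with a common value $s$, and let $B$ be a set of non-transmitting nodes. Put $G=\sum_{i\in A,j\in B}|h_{ij}|^2$, and let each $j\in B$ compute
$$
e_j=\frac1{\tau G\sqrt P}\,\mathrm{Re}\sum_{t=1}^\tau\sum_{i\in A}\xi_i(t)\,\overline{h_{ij}}\,Y_j(t).\tag{13}
$$
If $\tau\ge\Lambda^{13}/(\delta^2G)$, then $|\sum_{j\in B}e_j-s|\le\delta$ with probability at least $1-e^{-\Lambda^2}$.

*Proof:* For $i\in A$ and any transmitter $i'$, put $\Gamma_{ii'}=s_{i'}\,\mathrm{Re}\sum_{j\in B}\overline{h_{ij}}h_{i'j}$. Then $\sum_{i\in A}\Gamma_{ii}=sG$. Substituting (2) into (13), the error $\mathcal E=\sum_je_j-s$ equals
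$$
\frac1{\tau G}\sum_t\sum_{i\in A,\ i'\ne i}\Gamma_{ii'}\xi_i(t)\xi_{i'}(t)+\frac1{\tau G\sqrt P}\,\mathrm{Re}\sum_t\sum_{i\in A,\,j\in B}\xi_i(t)\overline{h_{ij}}Z_j(t).
$$
The first term includes the interference from all transmitters. The inequality $\|\mathbf X\mathbf Y\|_F\le\|\mathbf X\|_F\|\mathbf Y\|$ gives $\sum\Gamma_{ii'}^2\le G\|\mathbf H\|^2$. By orthogonality of distinct monomials,
$$
\mathbb E\,\mathcal E^2\le\frac{2\|\mathbf H\|^2}{\tau G}+\frac1{2P\tau G}\le C\delta^2\Lambda^{-5}.
$$

The error is a multilinear polynomial of degree two in independent signs and real Gaussians. For such polynomials, hypercontractivity [21, Chs. 9–11] gives $\|\mathcal E\|_q\le(q-1)\|\mathcal E\|_2$ for all $q\ge2$. With $q=\Lambda^2$, we obtain $\|\mathcal E\|_q\le C\delta\Lambda^{-1/2}\le\delta/e$. Markov's inequality gives $\mathbb P[|\mathcal E|>\delta]\le e^{-\Lambda^2}$. ∎
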